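# The Price of Convexity for Support Recovery in Graph Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work asks whether non-convex penalties are needed to denoise a piecewise smooth graph signal and identify its knots at the same time. We allow an arbitrary convex penalty, designed for the graph and tuned by an oracle. We require that, with probability $3/4$, it report no false knot on any signal with at most $s$ sufficiently large knots and unrestricted amplitude. On the path with $n$ nodes, at every fixed order $k\ge1$, the smallest worst-case $\ell_2$ error compatible with this requirement is $\sigma n^{(k+1/2+o(1))s}$. On the square grid at order one it is $\sigma n^{(1/2+o(1))s}$. Here $\sigma$ is the noise level, $s\to\infty$, $s=n^{o(1)}$, and the number $d$ of channels is at most polynomial in $n$. At order one the error remains at least exponential in $s$ on Ramanujan graphs of large degree and girth, although these are well conditioned. SCAD and MCP meet the same requirement with error $O(\sigma\sqrt{ds})$. At order zero, the price of convexity is at most polynomial on every connected graph.

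## I. Introduction

Denoising a piecewise smooth signal on a network has two goals. One is to recover the signal values. The other is to find the *knots*, the nodes or edges where the pieces meet. Graph trend filtering (GTF) [2] pursues both goals with one optimization problem, which penalizes the $\ell_1$ norm of discrete graph differences.

Varma, Lee, Kovačević and Chi [1] replaced this norm by non-convex penalties such as SCAD [3] and MCP [4], and allowed vector-valued signals. Their experiments show gains in both reconstruction error and support recovery. Their comparisons, however, are with one convex penalty. This leaves open whether the gains come from non-convexity itself, or whether a better designed convex penalty could deliver them.

We show that no convex penalty can deliver both gains on several basic graphs. On paths and grids, we determine how large the loss is. Our contributions are as follows.

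- We prove lower bounds against all convex penalties, even when an oracle picks the tuning parameter. On the path with $k\ge1$ and on the grid with $k=1$, avoiding false knots multiplies the worst-case error by a power of $n$ *for each knot*. We construct a convex penalty that attains the same leading exponent.
- We show that poor conditioning is not the only cause. For $k=1$, the error is at least exponential in the number of knots on Ramanujan graphs of large degree and girth. The same holds in sparse regression for certain designs with condition number arbitrarily close to one.
- We show that $k=0$ is different: polynomial error suffices on every connected graph. Even so, on the path, a convex estimator with error $\sigma n^{o(1)}$ must report an unbounded number of knots for some signal with a single jump.

Section II discusses earlier work, and Section III recalls GTF. Section IV defines the problem and states the main tool. Section V gives the results, and Section VI concludes. All proofs are in the Appendix.

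Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $A^\dagger$ is the pseudo-inverse. For subspaces $U\subseteq V$, we write $V\ominus U=V\cap U^\perp$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and may change between lines.

## II. Related Work and Connections

Support recovery by a *given* convex penalty is governed by irrepresentability conditions. These are known for the lasso [5], the edge and fused lasso [6], [7], and general low-complexity regularizers [8]. False discoveries along the lasso path are quantified in [9]. Closest to our question, Loh and Wainwright [10] showed that SCAD and MCP recover supports without the incoherence that the lasso needs. These results do not exclude a different convex penalty built for the problem at hand.

Several works treat whole classes of convex penalties. Bellec [11] bounds the error of seminorm-penalized estimators from below through a large-signal bias. We also use the large-signal limit. Celentano and Montanari [12] prove a gap between symmetric convex penalties and Bayes estimation for Gaussian designs in the proportional regime. Optimal convex regularizers for recovery are studied in [13]. To our knowledge, no earlier result shows that support recovery forces an error exponential in the sparsity on every convex penalty.

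For piecewise constant signals, Fan and Guan [14] separate $\ell_0$ penalization from total variation on the path. Lin et al. [15] bound the distance from each true knot to the estimated knots, and [1] adopts this screening distance. Theorem 4 limits what convex penalties can achieve in the opposite direction.

Our proofs borrow several ideas. The cycle argument comes from revealed preference [16] and cyclic monotonicity [17]. Lengths of products of projections are bounded above in [18], and related potential functions appear in [19]. That a slowly turning subspace carries a vector with little loss of norm is a standard device; see [20]. The penalty in Theorem 2 resembles the combinatorial norms of [21], and the one in Theorem 4(a) is that of convex clustering [22].

## III. Piecewise Smooth Signals and Graph Trend Filtering

Let $G$ be a connected graph with $n\ge2$ nodes, incidence matrix $\Delta$, and Laplacian $L=\Delta^\top\Delta$. The difference operator of order $k$ is
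$$
D=\Delta^{(k+1)}=\begin{cases}L^{(k+1)/2},&k\text{ odd},\\ \Delta L^{k/2},&k\text{ even}.\end{cases}
$$
Let $r$ be its number of rows, and let $\zeta_k$ be the largest column norm of $D^\dagger$.

The knot set $S(B)$ of a signal $B\in\mathbb R^{n\times d}$ consists of the indices of the non-zero rows of $DB$. The class $\mathcal B(s,H)$ contains the signals with at most $s$ such rows, each of norm at least $H$. We observe
$$
Y=B^\star+E,
$$
where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The estimator of [1] minimizes
$$
\tfrac12\|Y-B\|^2+\sum_{i=1}^r\rho\big(\|(DB)_{i\cdot}\|;\lambda,\gamma\big).\tag{1}
$$
For SCAD and MCP, $\rho$ is non-decreasing on $[0,\infty)$, has slope $\lambda$ at $0^+$, and has derivative zero on $[\gamma\lambda,\infty)$. The function $\rho(t)+\mu t^2/2$ is convex, with $\mu=1/(\gamma-1)$ and $\mu=1/\gamma$ respectively.

For a set $S$ of rows, let $V_S=\{x\in\mathbb R^n:S(x)\subseteq S\}$. Let $P_S$ be the orthogonal projection onto $V_S$, applied to matrices column by column. Some results use the following condition.

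**Assumption 1.** Either $k$ is odd or $G$ is a tree.

Under Assumption 1, the range of $D$ is $\mathbf 1^\perp$ for odd $k$ and $\mathbb R^r$ for even $k$.

## IV. Support Recovery with Arbitrary Convex Penalties

### A. The Best Convex Accuracy

For a proper closed convex function $R:\mathbb R^{n\times d}\to(-\infty,\infty]$, let
$$
\widehat B=\arg\min_B\ \tfrac12\|Y-B\|^2+\lambda R(B).\tag{2}
$$
The penalty may depend on $G,k,d,s,H$ and $\sigma$. It need not be separable, homogeneous or efficiently computable. The parameter $\lambda>0$ may be any measurable function of $Y$ and $B^\star$, which covers cross-validation and oracle tuning.

**Definition 1 (Convex accuracy).** Let $b_{\rm cvx}$ be the infimum of all $b$ for which some $R$, some tuning rule and some $H<\infty$ satisfy
$$
\Pr\big(S(\widehat B)\subseteq S(B^\star)\ \text{ and }\ \|\widehat B-B^\star\|\le b\big)\ge\tfrac34\tag{3}
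$$
for every $B^\star\in\mathcal B(s,H)$.

The condition on knots is weaker than exact support recovery, and the designer may take $H$ as large as desired. The definition does not cover two-stage methods, such as thresholding $\widehat B$ or reweighting the penalty with a pilot estimate.

### B. Loops of Projections

A *trajectory* is a finite sequence $x_0,\dots,x_N\in\mathbb R^n$ with $x_t=P_{S_t}x_{t-1}$ and $|S_t|\le s$. Its length is $\sum_t\|x_t-x_{t-1}\|$. It is a *loop* with ratio $\theta\in(0,1)$ if $x_N=\theta x_0\neq0$.

**Lemma 1 (Loops force error).** *If a loop from $x_0$ has ratio $\theta$ and length $\Lambda$, then*
$$
b_{\rm cvx}\ge\frac{\sigma}{2}\cdot\frac{\theta}{1-\theta}\cdot\frac{\Lambda}{\|x_0\|}.
$$

To suppress false knots, the penalty must decrease along every projection step. Around a loop, all these decreases must be accounted for by the shrinkage from $x_0$ to $\theta x_0$. A long loop therefore forces a steep penalty, and hence a large bias.

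## V. Theoretical Guarantees

### A. Lower Bounds on Paths and Grids

**Theorem 1 (Error of every convex penalty).** *Let $d\ge1$ be arbitrary.*

*(a) If $G$ is the path, $k\ge1$, and $k+2\le s\le n/C$, then*
$$
b_{\rm cvx}\ge\sigma\,(cn/s)^{(k+1/2)(s-k-1)}.
$$

*(b) If $G$ is the $\sqrt n\times\sqrt n$ grid, $k=1$, and $2\le s\le \sqrt n/(C\log^{3/2}n)$, then*
$$
b_{\rm cvx}\ge\sigma\left(\frac{c\sqrt n}{s\log^{3/2}n}\right)^{s-1}.
$$

The hard signals must be large, because the zero estimate has no false knots. For a fixed penalty and fixed $\lambda$, however, they need only be polynomially larger than the error, with an exponent that does not depend on $s$.

**Proposition 1 (Bounded amplitude).** *In Theorem 1(a), let $d=1$ and $H\ge\sigma$, and let the constants depend on both $k$ and $s$. Put $b_n=\sigma n^{(k+1/2)(s-k-1)}$. Suppose that $\lambda$ is a fixed number and that (3) holds for all $B^\star\in\mathcal B(s,H)$ with*
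$$
\|B^\star\|\le Cn^{2k+1}(H/\sigma)^2\,b_n .
$$
*Then $b\ge c\,b_n$.*

### B. A Matching Convex Penalty

**Theorem 2 (Upper bound).** *Under Assumption 1, for every $s\ge1$, there is a convex penalty that satisfies (3) with $\lambda=1$, every $H$, and*
$$
b=4\sigma\sqrt{nd}\,\big(6\sqrt s\,\zeta_k\|D\|_{\rm op}\big)^s .
$$
*Moreover, $\zeta_k\|D\|_{\rm op}\le Cn^{k+1/2}$ on the path, and $\zeta_1\|D\|_{\rm op}\le C\sqrt n$ on the grid.*

If $H>b\|D\|_{\rm op}$, this estimator also misses no knot on the event in (3).

Theorems 1 and 2 determine the leading exponent. Fix $k$ and let $s\to\infty$ with $s=n^{o(1)}$ and $d\le n^{O(1)}$. Then
$$
b_{\rm cvx}=\begin{cases}\sigma\, n^{(k+1/2+o(1))s}&\text{on the path, }k\ge1,\\ \sigma\, n^{(1/2+o(1))s}&\text{on the grid, }k=1.\end{cases}
$$

### C. Comparison with SCAD and MCP

The next statement is the usual oracle property [3], [10], written for (1). We include it to make the separation self-contained.

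**Proposition 2 (Non-convex GTF).** *Under Assumption 1, use SCAD or MCP with $\mu\|D\|_{\rm op}^2<1$. For $\delta\in(0,1)$, set*
$$
\nu=\sqrt d+\sqrt{2\log(r/\delta)},\qquad \lambda=2\sigma\zeta_k\nu,\qquad H=\gamma\lambda+\sigma\|D\|_{\rm op}\nu .
$$
*For every $B^\star\in\mathcal B(s,H)$, with probability at least $1-\delta$, the unique minimizer of (1) is $P_{S(B^\star)}Y$ and has knot set exactly $S(B^\star)$.*

Since $\dim V_S\le s+1$, taking $\delta=1/8$ and using Markov's inequality gives (3) with
$$
b=\sigma\sqrt{8d(s+1)}.
$$
Any sufficiently small $\mu>0$ works, at the cost of a larger $H$. For a convex penalty, no value of $H$ avoids Theorem 1.

### D. Ramanujan Graphs

The error rates of [1] are especially favorable on Ramanujan graphs, where $L$ is well conditioned on $\mathbf 1^\perp$. The exponential loss persists there.

**Theorem 3 (Well-conditioned graphs).** *Let $k=1$. Let $G$ be $d_0$-regular with $d_0\ge C$ and girth greater than $2g$. Suppose that all adjacency eigenvalues except the largest have modulus at most $2\sqrt{d_0}$. If $2d_0^2\le s\le(d_0-1)^{g/2}$, then*
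$$
b_{\rm cvx}\ge\sigma e^{cs/d_0}.
$$

The non-bipartite graphs of [23] satisfy these conditions for arbitrarily large fixed $d_0$, with $s$ up to order $n^{1/6}$.

**Corollary 1 (Sparse regression).** *For every $\eta>0$ there is $c_\eta>0$ with the following property. For all large $s$, there is a square design $X$ with singular values in $[1-\eta,1+\eta]$ for which $b_{\rm cvx}\ge\sigma e^{c_\eta s}$. Here knots are the non-zero regression coefficients, and the error is the prediction error.*

### E. Piecewise Constant Signals

**Theorem 4 (Order zero).** *Let $k=0$.*

*(a) On every connected graph and for every $s$, we have $b_{\rm cvx}\le C\sigma n^{3/2}\sqrt{d+\log n}$.*

*(b) Suppose that the nodes split into $W_1,\{v\},W_2$, where each $W_i$ is connected, is adjacent to $v$, and has at most $s$ outgoing edges. Then $b_{\rm cvx}^2\ge\sigma^2|W_1||W_2|/(8n)$.*

*(c) Let $G$ be the path with $n\ge C$. Suppose that for some $H$ and every $B^\star\in\mathcal B(1,H)$, with probability at least $3/4$, an estimator (2) has error at most $b$ and has at most $K$ knots, all within distance $h$ of the true knot when there is one. Then*
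$$
(K+1)\log(2+b/\sigma)\ge c\log n,\qquad (h+1)(1+b/\sigma)^4\ge cn .
$$

For $d=1$ and two regions of comparable size, part (b) gives worst-case squared error of order at least $\sigma^2n$, which is the error of the raw data. By part (c), error $b=\sigma n^{o(1)}$ forces $K\to\infty$ and $h\ge n^{1-o(1)}$.

## VI. Conclusions

For higher-order GTF on the graphs considered here, the joint gain in accuracy and support recovery observed in [1] cannot be obtained uniformly from any convex penalty. On paths, and on grids at order one, we determined the leading exponent of the loss. It remains open to find this exponent on general graphs, and to determine how it falls for $k\ge1$ when a few false knots are allowed.

## Appendix

In the lower bounds, a vector in $\mathbb R^n$ is identified with the signal that has it as first column and zeros elsewhere. The coordinate vectors are denoted $\mathbf e_i$.

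### A. Proof of Lemma 1

Suppose that (3) holds. Discard steps of length zero, and let $w_t=x_{t-1}-x_t$, which is orthogonal to $V_{S_t}$. We inflate the loop so that it closes. Set
$$
a_t=1+\frac{1-\theta}{\theta\Lambda}\sum_{t'\le t}\|w_{t'}\|,\qquad u_t=a_tx_t .
$$
Then $u_N=u_0$, and
$$
v_t:=u_{t-1}-u_t=a_{t-1}w_t-(a_t-a_{t-1})x_t .
$$
Since $w_t\perp x_t$, we have $\|v_t\|\ge\|w_t\|$.

For large $A$, all the signals $Au_1,\dots,Au_N$ lie in $\mathcal B(s,H)$. The event $\langle E,v_t\rangle\ge\sigma\|v_t\|/2$ has probability greater than $0.308$. The event $\|E\|>5\sigma\sqrt{nd}$ has probability at most $0.04$. We can therefore choose a noise value $E_t$ in the first event, outside the second, and in the event (3) for the signal $Au_t$.

Write the resulting estimate as $\widehat B_t=Au_t+e_t$, and let $z_t=E_t-e_t$ be its residual. The columns of $e_t$ lie in $V_{S_t}$, so $e_t\perp w_t$. Also $\|e_t\|\le b$ and $\|x_t\|\le\|x_0\|$. Hence
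$$
\langle z_t,v_t\rangle\ge\Big(\frac\sigma2-\kappa\Big)\|w_t\|,\qquad \kappa:=\frac{b(1-\theta)\|x_0\|}{\theta\Lambda}.\tag{4}
$$

Suppose that $\kappa<\sigma/2$, and put $\widehat B_0=\widehat B_N$. For large $A$ and every $t$,
$$
\langle z_t,\widehat B_{t-1}-\widehat B_t\rangle\ge A\Big(\frac\sigma2-\kappa\Big)\|w_t\|-2b\big(5\sigma\sqrt{nd}+b\big)>0 .
$$
Optimality in (2) gives $z_t\in\lambda_t\partial R(\widehat B_t)$ for some $\lambda_t>0$. Thus $R(\widehat B_{t-1})>R(\widehat B_t)$ all the way around a cycle, which is impossible. So $\kappa\ge\sigma/2$. ∎

### B. Nesting Loops

A *$T$-trajectory* is a trajectory in which every $S_t$ contains $T$. For $|T|\le s$, let $\Lambda_T(f)$ be the supremum of the lengths of $T$-trajectories from $f$. The following facts are immediate.

- $\Lambda_T(af+v)=|a|\Lambda_T(f)$ for $a\ne0$ and $v\in V_T$.
- $\Lambda_T(f)\ge\|f-P_Tf\|$.
- $\Lambda_T(f)\ge\Lambda_T(P_Sf)$ whenever $S\supseteq T$ and $|S|\le s$.
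- A $T$-trajectory from $f$, followed by $P_T$, ends at $P_Tf$.

Under Assumption 1, for $T\ne\emptyset$ and $j\notin T$, let $x_{T,j}$ be the unique vector in $V_{T\cup\{j\}}\ominus V_T$ with $(Dx_{T,j})_j=1$. For any $i\in T$, it is the projection of $D^\dagger(\mathbf e_j-\mathbf e_i)$ onto $V_T^\perp$. Therefore
$$
\|x_{T,j}\|\le2\zeta_k.\tag{5}
$$

**Lemma 2.** *Let $x=x_{T,j}$, $T'=T\cup\{j\}$ and $S\supseteq T$, with $j\notin S$ and $|S|,|T'|\le s$. Put $w=x-P_Sx$ and $\varepsilon=\|w\|^2/\|x\|^2$, and suppose that $\varepsilon<1$. Then*
$$
\Lambda_T(x)\ge\frac{\Lambda_{T'}(w)}{\varepsilon},\qquad b_{\rm cvx}\ge\frac\sigma2\cdot\frac{1-\varepsilon}{\varepsilon}\cdot\frac{\Lambda_{T'}(w)}{\|x\|}.
$$

*Proof.* We have $(Dw)_j=1$, so $\varepsilon>0$. Project $x$ to $P_Sx=x-w$, follow any $T'$-trajectory, and then apply $P_{T'}$. Since $x\in V_{T'}$, the supremum of the lengths of the middle part is $\Lambda_{T'}(w)$.

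Since $w\perp V_T$ and $\langle w,x\rangle=\|w\|^2$, the end point is $P_{T'}(x-w)=(1-\varepsilon)x$. Lemma 1 now gives the second bound. Repeating the loop and summing the geometric series gives the first. ∎

### C. Proof of Theorem 1

All knots will lie on a line, whose points we label by consecutive integers. On the path, this line consists of the rows of $D$ in their natural order. On the grid, it is a middle horizontal line of nodes. We use the following parameters.

| | $n_0$ | $\alpha$ | $p$ | $\chi$ |
|---|---|---|---|---|
| Path | $n$ | $k+1/2$ | $k+1$ | $1$ |
| Grid | $\sqrt n$ | $1$ | $1$ | $\sqrt{\log n}$ |

Let $m=\lfloor n_0/(4ps)\rfloor$. By the hypotheses, $m/\chi^3$ exceeds any constant we need. It suffices to prove
$$
b_{\rm cvx}\ge\sigma\,(cm^\alpha/\chi^3)^{s-p}.\tag{6}
$$
All labels will lie in $[n_0/4,3n_0/4]$, so the boundary plays no role. Away from the ends of the path, $D$ is the ordinary difference of order $k+1$, up to a sign and a shift.

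**Step 1: Two local estimates.** Let $1\le\ell\le m$. If $f$ has no knot other than $i$ at distance less than $\ell$ from $i$, then
$$
|(Df)_i|\le C\ell^{-\alpha}\|f\|.\tag{7}
$$
To see this, take a fixed smooth bump that equals one at the origin and is supported in the open unit ball. Let $\psi$ be its dilation by $\ell$, centered at $i$. Then $(Df)_i=\langle D^\top\psi,f\rangle$. The entries of $D^\top\psi$ are $O(\ell^{-k-1})$. There are $O(\ell)$ non-zero entries on the path and $O(\ell^2)$ on the grid, which gives (7).

Next let $\ell\ge4(p+1)$, and let $J$ be a set of $p$ labels with pairwise distances in $[\ell/2,2p\ell]$. For each $i\in J$ there is a vector $v$ with
$$
(Dv)_i=1,\qquad S(v)\subseteq J\cup\{i+1\},\qquad\|v\|\le C\chi\ell^{\alpha-1}.\tag{8}
$$

On the grid, take $v=L^\dagger(\mathbf e_i-\mathbf e_{i+1})$. Up to sign, this is a column of $\Delta^\dagger$. Hütter and Rigollet [24] prove that on the square grid all these columns have norm $O(\sqrt{\log n})$.

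On the path, list $J\cup\{i+1\}$ as $i_0=i$, $i_1=i+1$, $i_2,\dots,i_{k+1}$. Take the divided difference weights $\omega_q=\prod_{q'\ne q}(i_q-i_{q'})^{-1}$, and put $c_q=\omega_q/\omega_0$. These weights annihilate polynomials of degree at most $k$. The first $k+1$ iterated cumulative sums of $\sum_qc_q\mathbf e_{i_q}$ are therefore supported on $O(\ell)$ points.

We have $c_0=1$ and $c_q=O(1/\ell)$ for $q\ge2$, and hence $c_1=-1+O(1/\ell)$. The first cumulative sum thus has $\ell_1$ norm $O(1)$. Since $k\ge1$, the $(k+1)$st has entries $O(\ell^{k-1})$. Up to sign and shift it is the required $v$. This is the step that fails for $k=0$.

**Step 2: Spreading knots at little cost.** Let $T'$ have largest label $j$, with $|T'|+p\le s$. Put
$$
J_\ell=\{j+\ell,\dots,j+p\ell\},\qquad \ell_0=\lceil C_1\chi^2\rceil,
$$
where $C_1$ is a large constant. We claim that for each non-zero $f\in V_{T'\cup J_{\ell_0}}\ominus V_{T'}$, some $i\in J_m$ satisfies
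$$
\Lambda_{T'}(f)\ge cm^\alpha\|f\|\,\frac{\Lambda_{T'}(x_{T',i})}{\|x_{T',i}\|^2}.\tag{9}
$$

For $\ell_0\le\ell<m$, turn $J_\ell$ into $J_{\ell+1}$ by $p(p+1)/2$ moves, each of which increases one label by one. After a move from $J$ to $J'$, project the current vector $f'$ onto $V_{T'\cup J'}$. The vector stays orthogonal to $V_{T'}$.

If the label moved is $i$, then $f'-(Df')_iv\in V_{T'\cup J'}$, with $v$ from (8). By (7) at radius $\ell/2$, the step has length at most $C\chi\|f'\|/\ell$. It multiplies the squared norm by at least $1-C\chi^2/\ell^2$. The sum of these losses is $O(\chi^2/\ell_0)$. For large $C_1$, the final vector $\tilde f$ therefore has $\|\tilde f\|\ge\|f\|/2$.

Now $\tilde f=\sum_{i\in J_m}(D\tilde f)_i\,x_{T',i}$, so
$$
\|\tilde f\|^2=\sum_{i\in J_m}(D\tilde f)_i\langle\tilde f,x_{T',i}\rangle .
$$
By (7), some $i$ has $|\langle\tilde f,x_{T',i}\rangle|\ge cm^\alpha\|\tilde f\|$. Projecting $\tilde f$ onto $V_{T'\cup\{i\}}$ gives $\langle\tilde f,x_{T',i}\rangle x_{T',i}/\|x_{T',i}\|^2$. This proves (9).

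**Step 3: Recursion.** Call $(T,j)$ a *state* if $1\le|T|\le s-p$ and $j\ge\max T+m$. For a state, put
$$
x=x_{T,j},\qquad T'=T\cup\{j\},\qquad w=x-P_{T\cup J_{\ell_0}}x,\qquad F(T,j)=\frac{\Lambda_{T'}(w)}{\|w\|^2}.
$$

By (7), $\|x\|\ge cm^\alpha$. Also $\|w\|\le\|v\|$ for any $v$ with $(Dv)_j=1$ and knots in $\{j\}\cup J_{\ell_0}$. On the path, divided differences give such a $v$ of constant norm. On the grid, $v=L^\dagger(\mathbf e_j-\mathbf e_{j+\ell_0})$ has norm at most $C\ell_0\chi$. In both cases $\|w\|\le C\chi^3$, so $\varepsilon\le1/2$ in Lemma 2. That lemma gives
$$
\Lambda_T(x)\ge\|x\|^2F(T,j),\qquad b_{\rm cvx}\ge c\sigma m^\alpha F(T,j).\tag{10}
$$

The vector $f=w-P_{T'}w$ satisfies $\|f\|^2=(1-\varepsilon)\|w\|^2$ and $\Lambda_{T'}(w)=\Lambda_{T'}(f)\ge\|f\|$. Hence $F(T,j)\ge c/\chi^3$ for every state.

If $|T|<s-p$, apply (9) to $f$, and apply the first bound of (10) to the state $(T',i)$. This gives
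$$
F(T,j)\ge(cm^\alpha/\chi^3)\,F(T',i)\qquad\text{for some }i\in J_m .
$$

Start with $T=\{\lceil n_0/4\rceil\}$ and $j=\lceil n_0/4\rceil+m$, and iterate $s-p-1$ times. The labels advance by at most $psm\le n_0/4$ in total. The second bound of (10) then gives (6). ∎

### D. Proof of Proposition 1

Put $q=s-k-1$ and $\alpha=k+1/2$. In Appendix C, stop each repetition of a loop after $\lceil1/\varepsilon\rceil$ rounds. This loses at most a factor of two in length per level. By (5) and $\|w\|\ge1/\|D\|_{\rm op}$, we have $1/\varepsilon\le Cn^{2\alpha}$. Each use of Step 2 takes $O(n)$ projections. The outermost loop therefore satisfies
$$
\|x_0\|\le Cn^\alpha,\qquad 1-\theta\le\min\{Cn^{-2\alpha},\tfrac12\},\qquad \Lambda\ge cn^{\alpha(q-1)},\qquad N\le Cn^{2\alpha(q-1)}.
$$

Use the notation of Appendix A. Each $Au_t$ can be moved into $\mathcal B(s,H)$ within $V_{S_t}$ by a vector of norm at most $Cn^\alpha H$. Indeed, applying $D^\dagger$ to a suitable vector with bounded entries gives $v$ with $S(v)=S(u_t)$, all knots of size at least one, and $\|v\|\le Cn^\alpha$. Among the vectors $Au_t+2jHv$ with $0\le j\le s$, each row is smaller than $H$ for at most one $j$. So one of them lies in $\mathcal B(s,H)$.

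Choose the noise for these signals as in Appendix A. The data are $y_t=Au_t+\xi_t$ with $\|\xi_t\|\le\Xi:=Cn^\alpha H$, and (4) still holds.

For fixed $\lambda$, the residual is the gradient of the Moreau envelope $M$ of $\lambda R$. This function is convex with $1$-Lipschitz gradient, so
$$
M(y_{t-1})\ge M(y_t)+\langle z_t,y_{t-1}-y_t\rangle+\tfrac12\|z_t-z_{t-1}\|^2 .
$$
Summing around the cycle gives
$$
0\ge A\sum_t\langle z_t,v_t\rangle+\sum_t\Big(\langle z_t-z_{t-1},\xi_{t-1}\rangle+\tfrac12\|z_t-z_{t-1}\|^2\Big)\ge A\Big(\frac\sigma2-\kappa\Big)\Lambda-\frac{N\Xi^2}2 .
$$
Taking $A=2N\Xi^2/(\sigma\Lambda)$ yields $\kappa\ge\sigma/4$, and hence $b\ge c\sigma n^{\alpha q}$. The signals used have norm at most $2A\|x_0\|+\Xi\le Cn^{2\alpha}(H/\sigma)^2b_n$. ∎

### E. Proof of Theorem 2

Put $\omega=2\sqrt s\,\zeta_k\|D\|_{\rm op}$, which is at least one. For $|S|,|T|\le s$ and $U=S\cap T$, we first show that
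$$
\|v-P_Sv\|\ge\|v\|/\omega\qquad\text{for all }v\in V_T\ominus V_U.\tag{11}
$$
Let $u$ equal $Dv$ on $T\setminus U$ and zero elsewhere. On those rows it agrees with $D(v-P_Sv)$, so $\|u\|\le\|D\|_{\rm op}\|v-P_Sv\|$. If $U\ne\emptyset$, then $v=\sum_ju_jx_{U,j}$. Otherwise $v=D^\dagger u$. In both cases $\|v\|\le2\zeta_k\|u\|_1\le2\zeta_k\sqrt s\|u\|$, which proves (11).

Set
$$
\tau=2\sigma\sqrt{nd},\qquad Q=9\omega^2,\qquad a_t^2=\tau^2(Q^s-Q^{s-t}).
$$
Let $R$ be the support function of
$$
\mathcal K=\{Z:\|P_TZ\|\le a_{|T|}\ \text{ for all }|T|\le s\}.
$$
With $\lambda=1$, the residual $Y-\widehat B$ is the projection of $Y$ onto $\mathcal K$.

Let $S=S(B^\star)$, and suppose that $\|E\|\le\tau$, which has probability at least $3/4$. Let $Z$ be the projection of $Y$ onto the larger set that keeps only the constraints with $T\subseteq S$. These constraints involve only $P_SZ$. Hence $Z-P_SZ=E-P_SE$, which has norm at most $\tau$.

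We show that $Z\in\mathcal K$. Take $T\not\subseteq S$ with $|T|\le s$, and put $U=S\cap T$. Then $|U|\le s-1$, and
$$
\xi:=\tau^2Q^s-\|P_UZ\|^2\ge\tau^2Q^{s-|U|}\ge\tau^2Q,\qquad\|P_SZ-P_UZ\|^2\le\xi .
$$
Let $v$ be a matrix of unit norm with columns in $V_T\ominus V_U$, and put $t=\|v-P_Sv\|$. By (11), $t\ge1/\omega$, so $\tau\le t\sqrt\xi/3$. The columns of $P_Sv$ are orthogonal to $V_U$. Therefore
$$
\langle v,Z\rangle\le\sqrt{1-t^2}\sqrt\xi+t\tau\le\sqrt\xi\,(1-t^2/6).
$$
It follows that $\|P_TZ-P_UZ\|^2\le\xi(1-1/Q)$, and
$$
\|P_TZ\|^2\le\tau^2Q^s-\xi/Q\le a_{|U|+1}^2\le a_{|T|}^2 .
$$

Thus $Z\in\mathcal K$, so $Z$ is the projection of $Y$ onto $\mathcal K$. Consequently $\widehat B=P_S(Y-Z)$ has no false knot. Its error is $\|P_SE-P_SZ\|\le2\tau Q^{s/2}$, as claimed.

It remains to bound $\zeta_k$, since $\|D\|_{\rm op}\le C$ on both graphs. On the path, the non-zero singular values of $D$ are $(2\sin\frac{\pi j}{2n})^{k+1}\ge(2j/n)^{k+1}$. The singular vectors have squared entries at most $2/n$. Hence
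$$
\zeta_k^2\le\frac2n\sum_{j\ge1}\Big(\frac n{2j}\Big)^{2k+2}\le n^{2k+1}.
$$
On the grid, the product eigenbasis gives $\zeta_1^2\le\frac n4\sum_{(i,j)\ne(0,0)}(i^2+j^2)^{-2}\le Cn$. ∎

### F. Proof of Proposition 2

Let $S=S(B^\star)$, let $D_{S^c}$ consist of the remaining rows of $D$, and put $Z=(D_{S^c}^\dagger)^\top E$. Then $Y-P_SY=D_{S^c}^\top Z$. The columns of $D_{S^c}^\dagger$ are the vectors $x_{S,j}$ if $S\ne\emptyset$, and the columns of $D^\dagger$ otherwise. Their norms are at most $2\zeta_k$.

Apply Gaussian concentration and a union bound over the $r$ rows. With probability at least $1-\delta$, every row of $Z$ has norm at most $\lambda$, and every row of $DP_SE$ indexed by $S$ has norm at most $\sigma\|D\|_{\rm op}\nu$.

On this event, the rows of $DP_SY$ in $S$ have norm at least $\gamma\lambda$, where the penalty has zero gradient. The other rows vanish, and the rows of $Z$ are valid subgradients there. So $P_SY$ is stationary. The condition $\mu\|D\|_{\rm op}^2<1$ makes (1) strictly convex, so $P_SY$ is its unique minimizer. ∎

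### G. Proofs of Theorem 3 and Corollary 1

Rescale $D$ to $I-W$, where $W$ is the adjacency matrix divided by $d_0$. This does not change the spaces $V_S$. The hypotheses imply that $G$ has no triangles and that $n\ge(d_0-1)^g\ge s^2$.

**Step 1: Inner products.** Let $d_0^2\le|T|\le s$ and $U=T^c$. We claim that for adjacent $i,j\in U$,
$$
\langle x_{T,i},x_{T,j}\rangle=2/d_0+O(d_0^{-3/2}),\qquad\|x_{T,i}\|^2=1+O(d_0^{-1/2}).\tag{12}
$$
The second estimate holds for every $i\in U$.

Put $W_0=W-\mathbf 1\mathbf 1^\top/n$ and $M=(I-W_0)^2$. Then $\|W_0\|_{\rm op}\le2/\sqrt{d_0}$, $M\mathbf 1=\mathbf 1$, and $D^2=M-\mathbf 1\mathbf 1^\top/n$. By the Sherman–Morrison formula, the Gram matrix of the vectors $x_{T,i}$ is
$$
\big((D^2)_{UU}\big)^{-1}=M_{UU}^{-1}+\frac{yy^\top}{n-\mathbf 1^\top y},\qquad y=M_{UU}^{-1}\mathbf 1=\mathbf 1+M_{UU}^{-1}M_{UT}\mathbf 1 .
$$

The denominator equals $\mathbf 1^\top(M_{TT}-M_{TU}M_{UU}^{-1}M_{UT})\mathbf 1$, which is at least $|T|/2$ because $M\succeq I/2$. In spectral norm, $M_{UU}^{-1}M_{UT}=-2(W_0)_{UT}+O(1/d_0)$. Hence $|y_i|\le3+C\sqrt{|T|}/d_0$, and the rank-one term has entries $O(d_0^{-2})$.

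The Neumann series gives, in spectral norm,
$$
M_{UU}^{-1}=I+2(W_0)_{UU}-(W_0^2)_{UU}+4\big((W_0)_{UU}\big)^2+O(d_0^{-3/2}).
$$
Adjacent nodes have no common neighbor, so both quadratic terms are $O(1/n)$ at $(i,j)$. This proves (12).

**Step 2: Branching.** Suppose also that $|T|+d_0\le s$ and $j\notin T$. List the neighbors of $j$ outside $T$ as $i_1,\dots,i_q$, and put $T_u=T\cup\{i_1,\dots,i_u\}$.

Project $x=x_{T,j}$ onto $V_{T_q}$. Then, for $u=q,\dots,1$, follow any $T_{u-1}$-trajectory and apply $P_{T_{u-1}}$. Stage $u$ starts at $P_{T_u}x$. Modulo $V_{T_{u-1}}$, this point equals $x_{T_{u-1},i_u}$ multiplied by
$$
\frac{\langle x_{T_{u-1},j},\,x_{T_{u-1},i_u}\rangle}{\|x_{T_{u-1},i_u}\|^2}\ge\frac3{2d_0}.
$$
Consequently,
$$
\Lambda_T(x_{T,j})\ge\frac3{2d_0}\sum_{u=1}^q\Lambda_{T_{u-1}}(x_{T_{u-1},i_u}).\tag{13}
$$

**Step 3: Counting.** Fix $T$ with $|T|=d_0^2$, and let $\ell=\lfloor s/(3d_0)\rfloor$. Take a uniformly random non-backtracking walk $j_0,\dots,j_{\ell+1}$. Call it *good* if it is an induced path that avoids $T$.

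Each $j_t$ is uniform on the nodes. By the girth condition, segments of at most $g$ steps are shortest paths. Given the walk up to time $t-g$, the node $j_t$ is uniform on at least $(d_0-1)^g$ distinct nodes. So the walk fails to be good with probability at most
$$
\frac{(\ell+2)\big(d_0^2+(\ell+2)(d_0+1)\big)}{(d_0-1)^g}\le\frac12 .
$$
Some first edge $(j_0,j_1)$ therefore has at least $\frac12(d_0-1)^\ell$ good continuations.

Put $T'=T\cup\{j_0\}$ and iterate (13) $\ell$ times from $(T',j_1)$. This is allowed because $|T'|+\ell d_0\le s$. When $j_t$ is to be chosen, the current set contains only $T'$ and neighbors of $j_1,\dots,j_{t-2}$. Every good walk therefore contributes a term, and
$$
\Lambda_{T'}(x_{T',j_1})\ge\tfrac14\Big(\frac{3(d_0-1)}{2d_0}\Big)^\ell .
$$

Apply Lemma 2 with $x=x_{T,j_0}$ and $S=T\cup\{j_1\}$. By (12), $1-\varepsilon\ge d_0^{-2}$. Modulo $V_{T'}$, the vector $w$ is a multiple of $x_{T',j_1}$ with coefficient at least $1/d_0$ in modulus. Thus $b_{\rm cvx}\ge c\sigma d_0^{-3}(1.4)^\ell$. Since $\ell\ge d_0/2$ and $d_0$ is large, Theorem 3 follows.

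For Corollary 1, take a graph from [23] with large fixed degree and girth large enough for $s$. Let $X=(I-W_0)^{-1}$, whose singular values are $1+O(d_0^{-1/2})$. Regression with design $X$ is the denoising problem with $D=I-W_0$, and convexity of the penalty is preserved by this change of variables. The Gram matrix in Step 1 is now exactly $M_{UU}^{-1}$, so (12) holds. The rest of the proof is unchanged. ∎

### H. Proof of Theorem 4

**(a)** Take $R(B)=\sum_{i<j}\|B_{i\cdot}-B_{j\cdot}\|$, summed over all pairs of nodes, and $\lambda=\sigma(\sqrt d+\sqrt{2\log4n})$. With probability at least $3/4$, all rows of $E$ have norm at most $\lambda$.

Suppose that $B^\star_{i\cdot}=B^\star_{j\cdot}$, and put $t=\|\widehat B_{i\cdot}-\widehat B_{j\cdot}\|$. Replace these two rows of $\widehat B$ by their average. This lowers $\lambda R$ by at least $\lambda t$ and raises the quadratic term by at most $\lambda t-t^2/4$. Hence $t=0$, and there is no false knot. Each row of the residual has norm at most $(n-1)\lambda$, so the error is at most $n^{3/2}\lambda$.

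**(b)** Let $S_i$ be the set of edges leaving $W_i$. Then $V_{S_i}$ is spanned by $\mathbf 1$ and $\mathbf 1_{W_i}$. The lines through the two centered indicators meet at an angle $\phi$ with $\cot^2\phi=|W_1||W_2|/n$ and $\cos\phi\ge1/2$.

Project the first centered indicator $x_0$ onto $V_{S_2}$ and back onto $V_{S_1}$. This is a loop with ratio $\cos^2\phi$ and length $\|x_0\|\sin\phi\,(1+\cos\phi)$. Lemma 1 gives $b_{\rm cvx}\ge\frac38\sigma\cot\phi$.

**(c)** Use the signals $A\mathbf 1_{(i,n]}$ for $1\le i<n$, with $A$ large. Call an outcome *good* if it has the assumed properties and $\|E\|\le5\sigma\sqrt{nd}$. This has probability at least $0.71$. Call an interval $I$ *heavy* for an error $e=\widehat B-B^\star$ if $|\langle e,\mathbf 1_I\rangle|\ge\sigma\sqrt{|I|}/4$.

Fix $I=(i,i']$. We claim that for at least one of the two signals indexed by $i$ and $i'$, with probability at least $0.01$, the outcome is good and $I$ is heavy. Otherwise, since $0.308-0.29>0.01$, each signal has a good outcome in which $I$ is not heavy and the noise has component at least $\sigma/2$ toward the other signal. Each residual then has component at least $\sigma/4$ toward the other signal. As in Appendix A, for large $A$ each estimate has strictly larger penalty than the other, a contradiction.

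Next we locate the heavy intervals. Consider a good outcome for the signal $i$ and an interval $I=(i,i+\ell]$. Intervals to the left of $i$ are treated symmetrically. List the distances from $i$ to the estimated knots on its right and to the end $n$. There are at most $K+1$ of them.

Put $Q=(2+12b/\sigma)^2$, and suppose that no listed distance lies in $[\ell/Q,Q\ell]$. Apart from its first $\ell/Q$ points at most, $I$ then lies in an interval of length at least $Q\ell/2$ on which $e$ is constant. So
$$
|\langle e,\mathbf 1_I\rangle|\le b\sqrt{\ell/Q}+\ell b\sqrt{2/(Q\ell)}<\sigma\sqrt\ell/4 .
$$
Thus the length of a heavy interval is within a factor $Q$ of a listed distance.

There are at least $cn\log n$ intervals $(i,i']$ whose length is a power of two. By the claim and averaging, some signal has a good outcome with at least $c\log n$ such heavy intervals having an endpoint at its knot. There can be at most $2(K+1)(2\log_2Q+1)$ of them. This proves the first inequality.

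For the second, take $i=\lfloor n/2\rfloor$ and $\ell=\lfloor n/(8Q)\rfloor$. If $\ell=0$, the inequality is immediate. Otherwise, apply the claim to $(i,i+\ell]$. Both ends of the path are farther than $Q\ell$ from both endpoints of this interval. So in some good outcome, an estimated knot lies at distance at least $\ell/Q$ from the true one. Hence $h\ge n/(16Q^2)$. ∎
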